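# Queries and Hypothesis Size in Exact Learning with an *NP*-Oracle

Claude

*Autonomous unpublished manuscript*

## Abstract

Bshouty, Cleve, Gavaldà, Kannan and Tamon proved that a randomized polynomial-time learner with an *NP*-oracle can identify circuits and DNF formulas from equivalence queries. Their method applies to any efficiently evaluable class and makes $O(\ell)$ queries when concepts have $\ell$-bit descriptions. We reduce this to $O(\min\{\ell,nd\})$, where $n$ is the number of variables and $d$ is the VC dimension, using the same oracle and the same kind of hypotheses. For every such class, the new bound is within a factor $O(n)$ of what unlimited computation can achieve.

We also determine the optimal hypothesis size in their theorem for circuits. To learn circuits of size $s\ge n^6$ with $t\,s\log s$ queries, hypotheses of size $\Theta(sn/\log t)$ are necessary and sufficient, for $s$ and $t$ up to $2^{\Omega(n)}$. The lower bound holds even with membership queries and unlimited computation. For DNF formulas we reduce the number of queries from about $sn^3$ to $O(sn^{2+\epsilon})$ at the same hypothesis size, and prove that this size is optimal for $\wedge$-$\vee$-$\wedge$ formulas up to logarithmic factors.

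Finally, we apply the method to concepts specified by quantum states. Circuits with quantum advice can be learned on-line by a classical polynomial-time algorithm with a promise-*QMA* oracle.

## 1 Introduction

A class of small VC dimension can be PAC learned by fitting any concept to the data. Exact learning from equivalence queries [A88] demands more, because the teacher may always choose the least helpful counterexample. Bshouty *et al.* [BCGKT96, Theorem 7], building on Kannan [K93], showed that randomness and an *NP*-oracle overcome this difficulty. Their learner samples descriptions consistent with the counterexamples and combines them by a vote. It learns circuits of size $s\ge n$ with hypotheses of size $O(sn)$, and DNF formulas of size $s$ with $\wedge$-$\vee$-$\wedge$ hypotheses of size $O(sn^2/\log^2n)$.

Much of the later work concerns the oracle. Köbler and Lindner [KL00] gave a deterministic learner with a $\Sigma_2^p$-oracle, and related derandomizations with promise oracles appear in [CR11, HV26]. Aaronson [A06] showed that relativizing techniques cannot parallelize the *NP* queries. He also records that the factor $n$ in the circuit size can be lowered to $n/\log n$. In this paper we keep the randomized learner and its *NP*-oracle, and study the number of queries and their size. Whether the randomness can be removed remains open.

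Our first result concerns the number of queries. The learner of [BCGKT96] measures progress by counting descriptions, so its bound grows with the description length $\ell$ even when the class of functions is simple. We show that $O(nd)$ queries suffice for every value of $\ell$ (Theorem 7). For example, ReLU networks of a fixed architecture with $W$ weights of $B$ bits each have VC dimension $O(W^2)$ [GJ95]. The earlier bound for them is $O(WB)$, whereas ours is $O(nW^2)$ at every precision.

Hanneke, Livni and Moran [HLM21] showed that majority votes achieve the optimal number of queries up to a constant factor. Their algorithm relies on computing Littlestone dimensions and is not known to run in polynomial time with an *NP*-oracle. Learners that use only a black-box consistency oracle have bounds exponential in the Littlestone dimension [KS24]. The idea closest to ours is that of Alon, Hanneke, Holzman and Moran [AHHM21], who measure progress by a weighted count of shattered sets. Shattering is a $\Pi_2^p$ condition. We replace it by a high power of the number of labelings of a set, and the resulting potential counts the members of an *NP* set.

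Our second result concerns circuits, where $\ell$ and $d$ have the same order and the question left is the size of the hypotheses. We determine the trade-off between this size and the number of queries up to constant factors (Corollary 13). The upper bound is a retuning of the amplification in [K93, BCGKT96]. The new part is the matching lower bound, for which we know of no earlier counterpart. It shows that the factor $n$ is unavoidable with $O(s\log s)$ queries, and that the factor $n/\log s$ is unavoidable with polynomially many. For DNF formulas, retuning saves a factor of almost $n$ in queries (Theorem 8), and we prove that the exponent of $n$ in the hypothesis size cannot be lowered (Theorem 14).

Since our potential never refers to descriptions, it also applies when the concepts are given by quantum states. Section 6 gives this application.

## 2 The Learning Model

Let $C$ be a class of functions from $\{0,1\}^n$ to $\{0,1\}$, and let $f\in C$ be the target. An *equivalence query* with hypothesis $h$ is answered "YES" if $h\equiv f$, and otherwise by a point, chosen by the teacher, where $h$ and $f$ differ. A *membership query* at $x$ returns $f(x)$. The learner succeeds when it receives "YES", so its final answer counts as a hypothesis. The target is fixed before the learner tosses its coins.

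We call $C$ *evaluable with length $\ell$* if the learner is given a circuit that tells whether $w\in\{0,1\}^\ell$ is a valid description and evaluates the described concept at any given point. Polynomial time then refers to the size of this circuit, which is at least $\max\{n,\ell\}$.

The *size* of a circuit is its number of two-input gates. The size of a DNF formula or of a $\wedge$-$\vee$-$\wedge$ formula is its number of terms, that is, bottom $\wedge$-gates. Circuits of size $s\ge n$ are evaluable with length $O(s\log s)$, and DNF formulas of size $s$ with length $O(sn)$. Logarithms are binary.

An *example* is a pair $(x,b)\in\{0,1\}^n\times\{0,1\}$, and a *sample* is a set of examples. We write $I+(x,b)$ for $I\cup\{(x,b)\}$, and $C_I$ for the concepts that agree with $I$. The sample is *consistent* if $C_I\ne\emptyset$.

For $X\subseteq\{0,1\}^n$, let $\pi_I(X)$ be the number of labelings of $X$ induced by $C_I$. The *VC dimension* $d$ is the largest size of a set on which $C$ induces all labelings. We assume $d\ge1$, and note that $d\le\ell$. The Sauer–Shelah lemma [S72] states that $\pi_I(X)\le\sum_{i\le d}\binom{|X|}{i}$.

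## 3 Learning with Few Queries and an *NP*-Oracle

In this section we prove the upper bounds, Theorems 7 and 8. The main step is Lemma 5.

We begin with a weak form of almost uniform generation [JVV86]. We need it for sets accepted by nondeterministic circuits, so we include a proof by min-wise hashing (compare [I01]).

**Lemma 1:** *Given a nondeterministic circuit that accepts a nonempty set $\Omega\subseteq\{0,1\}^N$, a randomized polynomial-time algorithm with an NP-oracle can output a member of $\Omega$ so that each member has probability at most $9/|\Omega|$.*

**Proof:** Assume $M=|\Omega|-1\ge1$. Choose a random polynomial $H$ of degree at most 4 over $GF(2^N)$, and read its values as integers in $[0,2^N)$. By binary search with the oracle, output an $\omega\in\Omega$ that minimizes $H(\omega)$.

Fix $\omega$ and condition on $H(\omega)=v$. The number $Z$ of other members with value below $v$ is a sum of 4-wise independent indicators with mean $\mu=Mv/2^N$. Hence $E(Z-\mu)^4\le\mu+3\mu^2$, and $\Pr[Z=0]\le\min\{1,4/\mu^2\}$. Averaging over $v$, the probability of outputting $\omega$ is at most
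$$2^{-N}+\frac1M\int_0^\infty\min\{1,4/\mu^2\}\,d\mu=2^{-N}+\frac4M\le\frac9{|\Omega|}.\qquad\Box$$

The next definition isolates what the voting argument requires.

**Definition:** Let $0<\delta\le\frac12$. A *$(\delta,D)$-guide* for $C$ has two parts.

- The first is a function $\Phi$ from consistent samples to $[1,2^D]$ that does not increase when examples are added. An example $(x,b)$ is *uninformative* at $I$ if $I+(x,b)$ is consistent and $\Phi(I+(x,b))>(1-\delta)\Phi(I)$.
- The second is a randomized procedure that, given a consistent $I$, outputs $g\in C$ with $\Pr[g(x)\ne b]\le32\delta$ for every uninformative $(x,b)$.

The guide is *efficient* if the procedure runs, with an *NP*-oracle, in time polynomial in the size of the evaluator, $|I|$ and $1/\delta$.

**Lemma 2:** *Fix a $(\delta,D)$-guide, and let $I$ be the sample of counterexamples received so far. Suppose that each new hypothesis, conditioned on the past, errs on each uninformative example with probability at most $2^{-n-2}$. Then the expected number of queries is at most $2(D/\delta+1)$.*

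**Proof:** With probability at least $\frac12$ the hypothesis agrees with all uninformative examples. In that case it is either correct, or its counterexample multiplies $\Phi$ by at most $1-\delta\le2^{-\delta}$. The latter happens at most $D/\delta$ times. $\Box$

The proof bounds the number of rounds by a sum of geometric random variables. Polynomial time per round therefore gives expected polynomial time overall.

**Lemma 3 [BCGKT96]:** *A class evaluable with length $\ell$ has an efficient $(\delta,\ell)$-guide for every $\delta$.*

**Proof:** Let $\Phi(I)$ count the descriptions consistent with $I$, and draw one by Lemma 1. Less than a $\delta$ fraction of them err on a given uninformative example, so the output errs with probability at most $9\delta$. $\Box$

We now construct a guide whose range depends only on the functions in $C$.

**Definition:** For an integer $q\ge n$, let
$$w_I(X)=\frac{\pi_I(X)^q}{4^{n|X|}},\qquad \Phi(I)=\sum_{X\subseteq\{0,1\}^n}w_I(X).$$

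No summand increases as $I$ grows. If $I$ is consistent, the empty set contributes 1.

**Lemma 4:** *Let $D=2+dq\log(4q/n)$. Then $\Phi(I)\le2^D$. If $K\ge2D+14$, the sets with more than $K$ points contribute less than $\frac1{100}$ to $\Phi(I)$.*

**Proof:** Put $\gamma=n/(4q)$. For $|X|=k$, the Sauer–Shelah lemma gives $\pi_I(X)\le\gamma^{-d}(1+\gamma)^k$. Also $(1+\gamma)^q\le e^{n/4}\le2^{n/2}$. There are at most $2^{nk}$ sets of size $k$, so together they contribute at most
$$2^{nk}\cdot\gamma^{-dq}2^{nk/2}\cdot4^{-nk}=\gamma^{-dq}2^{-nk/2}\le2^{D-2}\,2^{-k/2}.$$
Since $\sum_{k\ge0}2^{-k/2}<4$, the total is at most $2^D$, and the part with $k>K$ is at most $2^{D-K/2}\le2^{-7}$. $\Box$

**Lemma 5:** *Let $q=\lceil4n/\delta\rceil$, and let $(x,b)$ be uninformative at $I$. Choose a set $X$ with probability $w_I(X)/\Phi(I)$, and then choose $y$ uniformly among the labelings of $X$ induced by $C_I$. Call $(X,y)$ bad if some $g\in C_I$ induces $y$ on $X$ and has $g(x)\ne b$. Then $(X,y)$ is bad with probability at most $3\delta$.*

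**Proof:** Partition the subsets of $\{0,1\}^n$ into pairs $\{X,X^+\}$, where $x\notin X$ and $X^+=X\cup\{x\}$. For one such pair, write $a=\pi_I(X)$ and $a_j=\pi_{I+(x,j)}(X)$. Then
$$\pi_I(X^+)=a_0+a_1\ge a\ge\max\{a_0,a_1\},\qquad \pi_{I+(x,j)}(X^+)=a_j.$$
Call the pair *split* if $a_{1-b}\ge\delta a$, and let $\sigma$ be the probability that the chosen set lies in a split pair. Each member of a pair has exactly $a_{1-b}$ bad labelings, out of at least $a$. The probability of a bad outcome is therefore at most $\delta+\sigma$.

It remains to bound $\sigma$. Let $J=I+(x,b)$. In a split pair we have $a_0+a_1\ge(1+\delta)a_b$. Since $(1+\delta)^q\ge2^{\delta q}\ge16^n$, it follows that $w_I(X^+)\ge4^nw_J(X)$. Hence
$$w_J(X)+w_J(X^+)=(1+4^{-n})\,w_J(X)\le\tfrac12\,w_I(X^+).$$
In passing from $I$ to $J$, every split pair thus loses at least half its weight, and no pair gains weight. So $(1-\delta)\Phi(I)<\Phi(J)\le(1-\sigma/2)\Phi(I)$, which gives $\sigma<2\delta$. $\Box$

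Lemma 5 covers every concept that fits $(X,y)$. It therefore does not matter which description the oracle finds.

**Lemma 6:** *An evaluable class of VC dimension $d$ has an efficient $(\delta,D)$-guide with $D=O\big(\frac{nd}{\delta}\log\frac1\delta\big)$. The procedure need not know $d$.*

**Proof:** Take $q=\lceil4n/\delta\rceil$ and the potential $\Phi$ above. Choose an integer $K$ as in Lemma 4, using the upper bound $\ell$ in place of $d$. Let $\Omega_I$ be the set of tuples $(X,y_1,\dots,y_q,v)$ such that:

- $X$ is a set of at most $K$ points, listed in increasing order;
- each $y_j$ is a labeling of $X$ induced by $C_I$;
- $v$ is any string of $2n(K-|X|)$ bits.

Encode these tuples injectively by strings of one polynomial length. Membership in $\Omega_I$ is witnessed by $q$ descriptions, which are not part of the tuple. The procedure draws a tuple by Lemma 1, and then uses the oracle to find any $g\in C_I$ that induces $y_1$ on $X$.

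Each $X$ occurs in exactly $4^{nK}w_I(X)$ tuples. For a uniform tuple, $(X,y_1)$ therefore has the distribution of Lemma 5 conditioned on $|X|\le K$. By Lemma 4 the conditioning multiplies probabilities by at most $1.01$, and Lemma 1 multiplies them by at most 9. Thus $g$ errs on an uninformative example with probability at most $9\cdot1.01\cdot3\delta\le32\delta$. $\Box$

**Theorem 7:** *Let $C$ be evaluable with length $\ell$ and have VC dimension $d$. With an NP-oracle, $C$ is exactly learnable in randomized expected polynomial time from an expected $O(\min\{\ell,nd\})$ equivalence queries. Each hypothesis is a majority of $2n+5$ concepts from $C$.*

**Proof:** Let $t\ge2$ and $\delta=1/(128t)$. One output of a guide errs on an uninformative example with probability at most $1/(4t)$. For odd $m$, the majority of $m$ independent outputs errs with probability at most
$$2^m(4t)^{-m/2}=t^{-m/2}.\tag{1}$$
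With $t=2$ and $m=2n+5$, Lemma 2 applies. It gives $O(\ell)$ queries for the guide of Lemma 3 and $O(nd)$ for the guide of Lemma 6. Using the two guides in alternate rounds gives the minimum, since neither potential ever increases. $\Box$

**Remark:** By the mistake-tree bound of Littlestone [L88], every learner for $C$ needs $\Omega(d)$ queries. The same bound gives $\Omega(nd)$ for a product of $d\le2^{n/2}$ threshold classes on disjoint intervals of equal length. So $O(nd)$ is the best possible bound in terms of $n$ and $d$.

For circuits and DNF formulas, varying $\delta$ trades queries against size.

**Theorem 8:** *Let $2\le t\le2^n$, and let $k\ge1$ be a fixed integer. With an NP-oracle, the following can be done in expected time polynomial in $s$, $n$ and $t$.*

(a) *Circuits of size $s\ge n$ can be learned from an expected $O(t\,s\log s)$ equivalence queries with circuits of size $O(sn/\log t)$.*

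(b) *DNF formulas of size $s$ can be learned from an expected $O(sn(nt)^{1/k})$ equivalence queries with $\wedge$-$\vee$-$\wedge$ formulas of size $O\big(s^kn^2/(\log t\cdot\log nt)\big)$.*

**Proof:** We use Lemmas 2 and 3. For (a), apply (1) with the least odd $m\ge(2n+4)/\log t$. The majority of $m$ bits needs only $O(m)$ gates.

For (b), let $p=(nt)^{-1/k}/(6k)$ and $\delta=p/32$. A *block* is a conjunction of $k$ outputs of the guide, expanded into a DNF formula with at most $s^k$ terms. The hypothesis is a conjunction of $m=\lceil(n+2)/\log t\rceil$ disjunctions, each of $u=\lceil k(2n+4)/\log nt\rceil\le6kn$ blocks. All outputs are drawn independently.

On an uninformative example $(x,1)$, the hypothesis errs with probability at most $m(kp)^u\le m2^{-2n-4}\le2^{-n-2}$. On an uninformative example $(x,0)$, it errs with probability at most $(up^k)^m\le t^{-m}\le2^{-n-2}$. $\Box$

Taking $k=1$ and $t=n^\epsilon$ in (b) gives $O(sn^{2+\epsilon})$ queries of size $O(sn^2/\log^2n)$. The analysis in [BCGKT96] gives about $sn^3$ queries of that size.

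## 4 Learning Circuits with Small Hypotheses

In this section we show that Theorem 8(a) is optimal.

**Theorem 9:** *There is a constant $c>0$ such that the following holds for all large $n$, all $n^6\le s\le2^{n/3}$ and all $2\le t\le2^{n/10}$. Suppose a randomized learner makes at most $Q=t\,s\log s$ membership and equivalence queries, and its hypotheses are circuits of size at most $c\,sn/\log t$. Then for some target of size at most $s$ and some teacher, it succeeds with probability at most $\frac1{10}$.*

Following [A90, HPRW96], we look for a function that is too complex to be a hypothesis but resembles a concept on every small sample. Ours is a sparse random set. Storing it exactly takes $\Omega(n)$ bits per element, while storing it with a few false positives takes only a short hash value per element, as Carter *et al.* [CFGMW78] observed. When $t$ is small the learner will meet false positives, and we must show that they reveal little.

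We first fix the parameters. Let $c_1$ be a small constant and $c_2$ a large integer, chosen in that order. Put
$$\lambda=\lceil2\log t\rceil+c_2,\qquad p=2^{-\lambda},$$
and let $k$ be the largest power of two not exceeding $c_1s\log s/\lambda$. Write a point as $(u,y)$, where the *row* $u$ has $\log k$ bits and $y$ has $r=n-\log k$ bits. Divide the rows, by their leading bits, into $G$ *groups* whose common size is the power of two in $[n,2n)$. For large $n$ we have
$$r\ge n/2,\qquad\lambda\le n,\qquad G\ge\sqrt s,\qquad k/2<nG\le k,\qquad n/p\le2^{r/2}.$$

Each row will have one *center* $(u,z_u)$.

**Definition:** A function $h$ *isolates* row $u$ if it accepts the center of the row and accepts at most $2^{r/2}$ points of the row.

**Lemma 10:** *If $c$ is small enough, the centers can be chosen so that every circuit of size at most $c\,sn/\log t$ isolates fewer than $k/2$ rows.*

**Proof:** Choose the $z_u$ uniformly and independently. A fixed $h$ isolates each row independently with probability at most $2^{-r/2}$. It therefore isolates at least $k/2$ rows with probability at most $2^k2^{-rk/4}\le2^{-kn/10}$. The number of circuits in question is $2^{O(c\,sn\log s/\log t)}$, while $kn=\Omega(sn\log s/\log t)$. A union bound finishes the proof. $\Box$

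Fix such centers. For hashing we use the small-bias space of Alon *et al.* [AGHP92]. For a uniform *seed* $a=(\alpha,\beta)\in GF(2^M)^2$, consider the $N$ inner-product bits $\langle\alpha^j,\beta\rangle$ with $0\le j<N$. Every nonempty parity of these bits has bias at most $N/2^M$. By Fourier expansion, any $j$ independent linear equations in these bits hold with probability within $N/2^M$ of $2^{-j}$.

Take $N=\lambda2^n$ and $M=22n\lambda$, so that $N/2^M\le p^{20n}$. Let $H_a(x)$ be the $x$-th block of $\lambda$ bits. Give each group an independent seed, and define the random target by
$$f(u,y)=1\iff H_a(u,y)=H_a(u,z_u),$$
where $a$ is the seed of the group containing $u$.

**Lemma 11:** *If $c_1$ is small enough, every such $f$ has a circuit of size at most $s$.*

**Proof:** The seed of a group and the hash values of its centers occupy $O(n\lambda)$ bits. Each of these bits is a function of the $\log G$ bits that name the group. Every function of $j$ bits has a circuit of size $O(2^j/j)$ [L58], so looking up all of them takes
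$$O(n\lambda G/\log G)=O(\lambda k/\log s)=O(c_1s)$$
gates. By repeated squaring, $H_a(x)$ is computed from $a$ and $x$ with $O(n)$ field multiplications, each using $O(M^2)=O(n^4)$ gates. Selecting the stored hash value and comparing takes $O(n^2)$ gates. The total is $O(c_1s+n^5)$, which is at most $s$. $\Box$

**Lemma 12:** *Let $P_0$ and $P_1$ be disjoint sets of non-center points in one group, with $\nu=|P_0|\le n/p$ and $w=|P_1|\le n$. The probability that $f$ is 0 on $P_0$ and 1 on $P_1$ lies between $\frac23p^w(1-p)^\nu$ and $\frac43p^w(1-p)^\nu$.*

**Proof:** We use truncated inclusion–exclusion, as in [EGLNV92]. The event that $f$ is 1 on $j$ given non-center points of the group is a system of $j\lambda$ linear equations. They are independent, since each contains a bit that occurs in no other. The event therefore has probability within $p^{20n}$ of $p^j$.

Let $S_j$ be the sum, over all $j$-element sets $T\subseteq P_0$, of $\Pr[f=1\text{ on }P_1\cup T]$. By the Bonferroni inequalities, the probability we want is within $S_{8n}$ of $\sum_{j<8n}(-1)^jS_j$. The same holds for independent bits of mean $p$, with $\binom\nu jp^{w+j}$ in place of $S_j$. Hence our probability differs from $p^w(1-p)^\nu$ by at most
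$$p^{20n}\sum_{j\le8n}\binom\nu j+2\binom\nu{8n}p^{w+8n}.$$
The first term is at most $p^{12n}(1+p)^\nu\le p^{12n}e^n\le p^w2^{-9n}$. The second is at most $2p^w(e/8)^{8n}\le2p^w2^{-12n}$. The lemma follows because $(1-p)^\nu\ge4^{-n}$. $\Box$

**Proof of Theorem 9:** Fix the learner's coins. We describe a teacher that knows the centers and otherwise learns about $f$ only by *probing* its values. A group is *open* while fewer than $n/p$ of its non-center points have been probed and fewer than $n$ of those were positive. Otherwise it is *closed*. As soon as $G/2$ groups are closed, the teacher gives up and answers in any valid way.

A membership query is answered by a probe. On an equivalence query $h$, the teacher returns a center rejected by $h$ if there is one. Otherwise it repeats the following step until it finds a counterexample or gives up:

> Take the first row that lies in an open group and is not isolated by $h$. Probe the first unprobed non-center point of this row that $h$ accepts. If $f$ is 0 there, return the point.

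The row exists by Lemma 10, because open groups contain more than $k/2$ rows. The point exists because $h$ accepts more than $2^{r/2}\ge n/p$ points of the row. So the learner can succeed only if the teacher gives up.

Call a probe *live* if it is made before the teacher gives up, at a new non-center point of an open group. The position of each probe is determined by earlier outcomes. Given those outcomes the seeds are still independent, and each is conditioned only on the values seen in its own group. Applying Lemma 12 with and without the new point shows that a live probe is positive with conditional probability at most $2p$.

Let $Y$ be the number of positive live probes. Each query causes at most one negative live probe, so $E[Y]\le2p(Q+E[Y])$. Since $p\le\frac14$, we get $E[Y]\le4pQ\le Q$. The number of closed groups is at most $Y/n+(Q+Y)p/n$, which has expectation at most $6pQ/n$. By Markov's inequality, the teacher gives up with probability at most
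$$\frac{12pQ}{nG}\le\frac{24pQ}{k}\le\frac{48\,t\lambda2^{-\lambda}}{c_1}\le\frac{48\cdot2^{-c_2/2}}{c_1}.$$
The last step uses $\lambda\le2^{\lambda/2}$. For large $c_2$ the bound is at most $\frac1{10}$. Averaging over the coins, some choice of seeds gives the required target and teacher. $\Box$

**Corollary 13:** *There is a constant $t_0$ such that the following holds for large $n$, $n^6\le s\le2^{n/3}$ and $t_0\le t\le2^{n/11}$. The least hypothesis size with which circuits of size $s$ can be learned from an expected $t\,s\log s$ queries is*
$$\Theta(sn/\log t).$$
*This is true both for learners with equivalence queries, an NP-oracle and expected time polynomial in $s$ and $t$, and for learners with membership queries, equivalence queries and unlimited computation.*

**Proof:** For the upper bound, apply Theorem 8(a) with $\sqrt t$ in place of $t$. For the lower bound, stop the learner after $2t\,s\log s$ queries. It still succeeds with probability at least $\frac12$, so Theorem 9 applies with $2t$. $\Box$

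## 5 Learning DNF Formulas with Small Hypotheses

In this section we show that, with polynomially many equivalence queries, the size $O(sn^2/\log^2n)$ is optimal for $\wedge$-$\vee$-$\wedge$ hypotheses up to logarithmic factors. The treatment of a single row below follows the depth-3 lower bounds for promise majority of Viola [V09] and Cook [C20]. The additional step is to show that one subformula cannot be useful for many rows.

**Theorem 14:** *There are constants $c,c'>0$ such that the following holds for large $n$. Let $sn\le Q\le2^{n^{1/5}}$, $L=\lceil\log Q\rceil$ and $s\ge c'L$. Suppose a randomized learner makes at most $Q$ equivalence queries, each a $\wedge$-$\vee$-$\wedge$ formula of size at most $c\,sn^2/L^{10}$. Then for some DNF formula of size at most $s$ and some teacher, it succeeds with probability at most $\frac1{10}$.*

**Proof:** Take $c'$ to be an integer, and let $k$ be the largest power of two not exceeding $s/(c'L)$. Write points as $(u,y)$ with $k$ rows and $r=n-\log k\ge n/2$. Put $\Delta=r/L$ and $\kappa=r/L^2$, and note that $L=o(\kappa)$. For centers $z_u$ chosen below, define a partial function $F$ by
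$$F(u,y)=\begin{cases}1&\text{if }\operatorname{dist}(y,z_u)\le3\Delta,\\0&\text{if }\operatorname{dist}(y,z_u)\ge r/4,\end{cases}$$
where dist is Hamming distance.

*The target.* For each row $u$, take $c'L$ independent random terms. Each checks that the row is $u$ and that $y$ agrees with $z_u$ on $10L$ independently chosen coordinates. Such a term accepts a given positive point of its row with probability at least $(1-3/L)^{10L}\ge e^{-60}$. It accepts a given negative point with probability at most $(3/4)^{10L}\le2^{-4L}$. For large $c'$, the disjunction $f$ of all these terms therefore differs from $F$ at any given point of its domain with probability at most $1/(10Q)$.

Suppose that no permitted hypothesis agrees with $F$. Fix the learner's coins, and consider the run in which each hypothesis receives its first disagreement with $F$. With probability at least $\frac9{10}$, $f$ agrees with $F$ at all points of this run. The run is then valid for $f$ and the learner fails. It thus suffices to choose centers for which every $\wedge$-$\vee$-$\wedge$ formula agreeing with $F$ has size $\Omega(sn^2/L^{10})$.

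*The centers.* A *test* consists of a set $R$ of coordinates of $y$ and a DNF formula $T$ in the variables of $u$ and $y_R$, with at most $6L^2$ literals from $y_R$ in each term. Let $Z_u=\{y\in\{0,1\}^R:T(u,y)=0\}$. The test *serves* row $u$ if $Z_u$ has density at least $e^{-\kappa/2}$ and is at distance more than $\Delta$ from $z_u|_R$.

McDiarmid's inequality [M89] says that a 1-Lipschitz function of at most $r$ uniform bits deviates from its mean by $\xi$ in a given direction with probability at most $e^{-2\xi^2/r}$. Applied to the distance from a set, it shows that two sets at distance at least $\Delta$ have densities whose product is at most $e^{-\Delta^2/r}=e^{-\kappa}$. For uniform centers, a fixed test therefore serves each row independently with probability at most $e^{-\kappa/2}$. It serves $j$ or more rows with probability at most $k^je^{-j\kappa/2}\le e^{-j\kappa/4}$.

For $\tau>\Delta$, the number of tests with $\tau$ terms is at most $2^r(2n+1)^{7L^2\tau}=2^{O(\tau L^3)}$. By a union bound over tests and over $\tau$, we can fix the centers so that
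$$\text{every test with }\tau>\Delta\text{ terms serves }O(\tau L^3/\kappa)\text{ rows}.\tag{2}$$

*The size bound.* Let $h$ agree with $F$ and have size $S\le sn^2\le4^L$. Independently with probability $1/L$, fix each coordinate of $y$ to a random bit. A term with more than $6L^2$ distinct literals from $y$ survives with probability at most $e^{-3L}$. By a union bound and Markov's inequality, some outcome falsifies all such terms and fixes at most $2\Delta$ coordinates. Let $R$ be the set of free coordinates.

The restricted formula is a conjunction of at most $S$ tests on $R$. In row $u$ it accepts all points within distance $\Delta$ of $z_u|_R$, and rejects all points at distance at least $r/4$.

Any of these tests that rejects a point $(u,y)$ has more than $\Delta$ terms. To see this, choose in each term a literal falsified by $(u,y)$, and reset all other coordinates of $y$ to their values in $z_u$. The new point is still rejected, and its distance from $z_u|_R$ is at most the number of terms. Thus (2) applies to each of these tests that serves a row.

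We claim that each row $u$ is served by more than $\kappa/(24L^2)$ of the tests. Suppose not. In each serving test choose a term satisfied by $(u,z_u|_R)$, and fix its coordinates as in $z_u$. This fixes at most $\kappa/4$ coordinates and leaves at least $r/2$ free. At least half of the completions are at distance at least $r/4$ from $z_u|_R$, and each of these is rejected by a test that does not serve $u$. One such test therefore rejects a set of density at least $2^{-\kappa/4-1}/S\ge e^{-\kappa/2}$. It also accepts all points within distance $\Delta$ of $z_u|_R$, so it serves $u$, a contradiction.

Summing over rows and using (2) gives $k\kappa/(24L^2)=O(SL^3/\kappa)$. Hence $S=\Omega(k\kappa^2/L^5)=\Omega(sn^2/L^{10})$. $\Box$

## 6 Application to Quantum Advice

Let $A$ be a quantum circuit that takes a classical input $x\in\{0,1\}^n$ and an $m$-qubit advice state $\rho$, and accepts with probability $p_\rho(x)$. We say that $A$ *computes $f$ with advice* if some $\rho$ satisfies $|p_\rho(x)-f(x)|\le\frac13$ for all $x$. We work in the on-line model [L88], where the learner predicts $f$ at one point per trial and is then told the true value.

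Aaronson *et al.* [ACHKN18] achieve $O(m)$ mistakes in time exponential in $m$. Aaronson and Drucker [AD14] show that suitable classical advice lets a *QMA* verifier compute $f$. We give a uniform learner. Its promise-*QMA* oracle may answer arbitrarily outside the promise.

**Theorem 15:** *There is a classical randomized on-line algorithm with a promise-QMA oracle that, given $A$, spends time polynomial in $|A|$ and $j$ on trial $j$. If $A$ computes the target with advice, then with probability at least $\frac9{10}$ the algorithm makes $O(nm)$ mistakes in all.*

**Proof:** For $\theta\in[\frac13,\frac25]$, call a sample *$\theta$-consistent* if some $\rho$ satisfies $|p_\rho(x)-b|\le\theta$ on all its examples. Let $\pi_I^\theta(X)$ count the labelings of $X$ whose union with $I$ is $\theta$-consistent. Define $\Phi^\theta$ and $\Omega_I^\theta$ from these labelings as in Section 3, with $q=2n$.

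Nayak [N99] proved that if $m$ qubits encode $k$ bits, each recoverable with probability at least $\frac35$, then $k=O(m)$. So the labelings counted on any $X$ form a family of VC dimension $O(m)$. This is all that Lemma 4 uses, and it gives $\Phi^\theta\le2^D$ with $D=O(nm)$. Take $K=\lceil2D\rceil+14$.

*The prediction rule.* Let $I$ be the sample of past mistakes, so that $\Phi^\theta(I)\ge1$. Let $x$ be the next point, and put $I_b=I+(x,b)$. For $X$ not containing $x$, let $a_b=\pi^\theta_{I_b}(X)=\pi^\theta_{I_b}(X^+)$. Then
$$\pi_I^\theta(X)\ge\max\{a_0,a_1\},\qquad\pi_I^\theta(X^+)=a_0+a_1\ge2\min\{a_0,a_1\}.$$
Since $2^q=4^n$, the pair $\{X,X^+\}$ contributes at least $(a_0^q+a_1^q)4^{-n|X|}$ to $\Phi^\theta(I)$. It contributes $(1+4^{-n})a_b^q4^{-n|X|}$ to $\Phi^\theta(I_b)$. Therefore
$$\Phi^\theta(I_0)+\Phi^\theta(I_1)\le\tfrac54\Phi^\theta(I).$$

Let $\psi^\theta=\log\max\{\Phi^\theta,\frac12\}$. Then $\psi^\theta(I_0)+\psi^\theta(I_1)\le2\psi^\theta(I)-1$. This follows from the arithmetic–geometric mean inequality when both $I_b$ are $\theta$-consistent, and from monotonicity otherwise. The same inequality holds for the average $\Psi$ of $\psi^\theta$ over $\theta\in[\frac13,\frac25]$.

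The learner estimates $\Psi(I_0)$ and $\Psi(I_1)$ to within $\frac18$, and predicts the label with the larger estimate. Each mistake then lowers $\Psi(I)$ by at least $\frac38$. Since $0\le\Psi(I)\le D$, there are $O(nm)$ mistakes.

*The oracle queries.* Let $\theta'=\theta+\eta$ with $1/\eta$ polynomial. As in [AR03], a *QMA* verifier can distinguish a $\theta$-consistent sample $J$ from one that is not $\theta'$-consistent. It receives $R$ registers of $m$ qubits. For each register in turn, it picks a random $(x,b)\in J$, runs $A$, and records an error for that example if the output is not $b$. It accepts if each example has at most $(\theta+\eta/2)R/|J|$ errors.

Let $\bar\rho$ be the average of the states of the registers, each conditioned on the earlier choices and outcomes. By Azuma's inequality, for a large polynomial $R$, with high probability each error count is within $\eta R/(3|J|)$ of $|p_{\bar\rho}(x)-b|\,R/|J|$. This proves soundness even for entangled registers. Completeness follows by sending copies of one state.

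Now fix $b$ and a hash function with $i$ output bits. Write $U=(\Omega_{I_b}^{\theta})^{200}$ and $U'=(\Omega_{I_b}^{\theta'})^{200}$ for the Cartesian powers. A verifier can receive a classical tuple and check each of its samples as above. So the oracle can be made to say yes whenever some member of $U$ hashes to zero, and no whenever no member of $U'$ does.

*The estimates.* We follow Stockmeyer [S85]. For a pairwise independent hash function, the answer is yes with probability at least $\frac78$ if $|U|\ge2^{i+3}$. It is no with probability at least $\frac78$ if $|U'|\le2^{i-3}$. Repeat each test, and let $i^*$ be the largest $i\ge0$, up to the length of a tuple, with a majority of yes answers. Output $\max\{-1,\,i^*/200-2nK\}$, or $-1$ if there is no such $i$.

By Lemma 4, $|\Omega_{I_b}^\theta|$ is within a factor $1.01$ of $4^{nK}\Phi^\theta(I_b)$, and likewise for $\theta'$. With high probability the output therefore lies between $\psi^\theta(I_b)-\frac1{20}$ and $\psi^{\theta'}(I_b)+\frac1{20}$.

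Divide $[\frac13,\frac25]$ into $20\lceil D+1\rceil$ equal intervals $[\theta,\theta']$ and average the outputs. The function $\psi^\theta(I_b)$ is nondecreasing in $\theta$ and takes values in $[-1,D]$, so the average is within $\frac1{10}$ of $\Psi(I_b)$. Enough repetitions make the failure probability on trial $j$ at most $1/(20j^2)$, and these probabilities sum to less than $\frac1{10}$. $\Box$
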